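# Measure First, Leak Later: The Price of Reducing Bounded-Leakage Privacy to Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A differentially private release that is post-processed with independent leakage satisfies the bounded-leakage differential privacy of Ligett, Peale and Reingold. We determine how far this construction is from being universal. We ask what privacy budget it needs in order to simulate, with constant statistical error, every mechanism satisfying the strong (distance-scaled) form of $\epsilon$-bounded-leakage privacy. Records may have arbitrarily many fields that the leakage does not read. For leakage with finite range and sufficiently large databases, the answer is determined up to constant factors by the shortest differentially private *list* containing the leaked value. When $d$ counts are leaked exactly and $\epsilon\le1$, the budget is $\Theta(d\,\epsilon^{1/(d+1)})$ under pure differential privacy. Under approximate differential privacy with $\delta\le c\epsilon^2$, it is $\Theta\big(d\min\{\epsilon^{1/(d+1)},(\epsilon^2\ln(1/\delta))^{1/(d+2)}\}\big)$. The lower bounds also hold for the original, weaker definition.

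**2012 ACM Subject Classification** Theory of computation → Theory of database privacy and security

**Keywords and phrases** differential privacy, leakage, invariants, post-processing, lower bounds

## 1 Introduction and Related Work

Differential privacy (DP) [5] is often deployed alongside statistics that receive no protection. Ligett, Peale and Reingold [14] proposed *bounded-leakage differential privacy* (blDP) for this situation. A mechanism $M$ is blDP with respect to a leakage function $P$ if it is private conditioned on each value of $P$.

Their paper contains two kinds of constructions. The first *measures first*: it runs an ordinary DP mechanism independently of $P$ and then post-processes the result together with the leaked value [14, Lemma 7, Theorem 11, Corollary 13]. The second *leaks first*: their exponential mechanism reads the leaked value and then decides what to measure [14, Appendix E].

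Measuring first has a real advantage, since the measurements are private on their own and can be audited without reference to $P$. It would therefore be useful to have a converse saying that every reasonable blDP mechanism arises in this way, at a modest cost in $\epsilon$. We find the best converse that holds.

**Application: 2020 Census**

In outline, the Census TopDown algorithm takes noisy measurements and afterwards reconciles them with exactly published *invariants* [1]. Could a curator do much better by consulting the invariants before measuring? For worst-case tasks we show that it could, even when the only invariant is a single count. Some releases with blDP parameter $\epsilon$ then require measurements with pure DP parameter $\Omega(\sqrt\epsilon)$, and each further invariant worsens the exponent.

**Our Contributions**

We call a measure-first implementation an *oblivious simulation* (Section 2). The *price* of $P$ is the least DP parameter at which every strongly $\epsilon$-blDP mechanism can be simulated with error $1/10$. Strong blDP is the variant proposed in [14, Remark 19]. It coincides with the original definition when $P$ has the same support on every database.

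There is a naive way to simulate. One privately publishes a list that probably contains the leaked value, and then answers once for every entry. Our main result (Theorem 8) is that nothing is better by more than constant factors. It holds for every leakage function with finite range $O$, randomized or not, given $n=\Omega(\epsilon^{-2}\log|O|)$ records and $\delta=O(\epsilon^2)$ with suitable constants. The proof extracts a short private list from any simulator of one explicit mechanism.

This reduces the price to a question about $P$ alone, which we answer in three cases (Section 4). For $0<\epsilon\le1$, pure DP and sufficiently large databases, the results are as follows.

| Leakage | Price |
|---|---|
| $d$ exact counts | $\Theta(d\,\epsilon^{1/(d+1)})$ |
| a fixed additive statistic $\phi$ of rank $d$ | $\Theta_\phi(\epsilon^{1/(d+1)})$ |
| the worst deterministic function with $\ell\ge17$ output bits | $\Theta(\ln(1+2^\ell\epsilon))$ |

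The first two cases also have tight bounds under approximate DP. The price is a worst case over mechanisms and over the record fields that $P$ ignores, and our hard instances use many such fields. We make no claim about the particular tables published by the Census. Proofs are in the appendices.

**Additional Related Work**

Kifer and Machanavajjhala [12] showed that exact statistics can undermine a DP release. Blowfish [11], congenial [9], subspace [8] and semi-differential privacy [3] adapt definitions and mechanisms to known constraints. The closest result to our question is the guarantee that a DP mechanism retains once invariants are public ([14, Corollary 13]; see also [3, Proposition 4]). We know of no earlier characterization of the reverse direction.

Several ingredients are borrowed.

- Our upper bounds use the extension theorem of Borgs, Chayes, Smith and Zadik [2], advanced composition [7], $K$-norm noise [10, 17] and subset selection [18].
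- Our hard mechanism is modeled on the index function from one-way communication complexity [13].
- Its analysis draws on information bounds for DP [4, 15], on record-by-record reasoning about independent data [16], and on Steinke and Ullman's use of repeated records to obtain the dependence on $\delta$ [17].

What is new is the reduction from simulation to private lists, and the tight prices that follow from it.

## 2 Model

A record is a pair $(u_i,v_i)\in\mathcal U\times\mathcal V$, where both sets are finite. A database $x=(u,v)$ has $n$ records, and $\operatorname{dist}(x,x')$ is the number of records in which two databases differ. A leakage function $P$ is a possibly randomized function of $u$ with values in a finite set $O$. Thus $\mathcal V$ holds the fields that $P$ does not read. We suppress random inputs from the notation.

A mechanism $A$ is $(\eta,\delta)$-DP if $\Pr[A(x)\in S]\le e^\eta\Pr[A(x')\in S]+\delta$ for all events $S$ whenever $\operatorname{dist}(x,x')=1$. Iterating this inequality gives *group privacy*: for $\operatorname{dist}(x,x')\le r$,

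$$\Pr[A(x)\in S]\le e^{r\eta}\Pr[A(x')\in S]+\delta_r,\qquad \delta_r:=r\delta e^{(r-1)\eta}. \tag{1}$$

Throughout, $0<\epsilon\le1$ and $\lambda=\ln(1/\delta)$, with $\lambda=\infty$ when $\delta=0$.

▶ **Definition 1** (blDP and strong blDP [14]). *Let $D_o=\{x:\Pr[P(u)=o]>0\}$. A mechanism $M$ with finite output space, which may share randomness with $P$, is* strongly $\epsilon$-blDP *if for all $o\in O$, all $x,x'\in D_o$ and all $S$,*

$$\Pr[M(x)\in S\mid P(u)=o]\le e^{\epsilon\operatorname{dist}(x,x')}\Pr[M(x')\in S\mid P(u')=o].$$

*It is* $\epsilon$-blDP *if this holds whenever $\operatorname{dist}(x,x')=1$.*

Our lower bounds use strongly blDP mechanisms, so they apply to both notions. Our upper bounds need the strong notion, because the weak one can be vacuous [14, Example 18]. For instance, if $\mathcal U=\{0,1\}$ and $P(u)=\sum_iu_i$, then publishing all of $u$ is $0$-blDP. The two notions agree when every nonempty $D_o$ contains all databases.

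▶ **Definition 2** (Oblivious simulation). *An* $(\eta,\delta)$-simulation *of $M$ with error $\beta$ consists of an $(\eta,\delta)$-DP mechanism $A$ and a decoder $g$, whose coins are independent of those of $P$, such that for every $x$ the pairs*

$$\big(P(u),\,g(P(u),A(x))\big)\qquad\text{and}\qquad\big(P(u),\,M(x)\big)$$

*are within total variation distance $\beta$.*

The mechanism $A$ may be designed with full knowledge of $M$ and $P$, and it may read all of $x$. If $P$ is deterministic, independence is automatic. In that case the partially independent pairs of [14, Theorem 9] offer no additional freedom.

▶ **Definition 3** (Price). *The* price *$\Gamma_P(\epsilon,\delta)$ is the infimum of the $\eta$ such that, for every finite $\mathcal V$, every strongly $\epsilon$-blDP mechanism has an $(\eta,\delta)$-simulation with error $1/10$.*

▶ **Definition 4** (Private list). *An* $(\eta,\delta)$-list *for $P$ of length $L$ and error $\beta$ is an $(\eta,\delta)$-DP mechanism $\Lambda$ on $\mathcal U^n$ that outputs subsets of $O$ of size at most $L$ and satisfies $\Pr[P(u)\in\Lambda(u)]\ge1-\beta$ for every $u$. The coins of $\Lambda$ and $P$ are independent.*

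## 3 The Relationship Between Simulations and Lists

### 3.1 When Can a blDP Mechanism Be Simulated?

A simulator will have to answer for values of the leakage that did not occur. The following known result makes this possible.

▶ **Lemma 5** (Extension [2]). *If $M$ is strongly $\epsilon$-blDP, then for every $o\in O$ there is a $(2\epsilon,0)$-DP mechanism $M_o$ on all databases such that, for $x\in D_o$, the law of $M_o(x)$ is that of $M(x)$ given $P(u)=o$.*

Running $M_o$ for every $o$ on a private list gives a simulation.

▶ **Theorem 6** (Lists give simulations). *Suppose $P$ has an $(\eta,\delta)$-list of length $L$ and error $\beta$. Then every strongly $\epsilon$-blDP mechanism has an $(\eta+2\epsilon L,\ \delta)$-simulation with error $\beta$. For every $\delta'\in(0,1)$, the same simulation also has parameters*

$$\Big(\eta+2\epsilon\sqrt{2L\ln(1/\delta')}+14\epsilon^2L,\ \ \delta+\delta'\Big).$$

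### 3.2 Can a Simulator Do Better?

Theorem 6 appears wasteful, since the decoder discards all but one of $L$ answers. The next example shows why some waste is unavoidable. A private mechanism cannot behave very differently on nearby databases, so it must be ready for their invariants too.

▶ **Example 7** (One query, selected by the invariants). Let $\mathcal U=\{0,1\}^d$, $P(u)=\sum_iu_i$ and $\mathcal V=\{0,1\}^O$. The task is to estimate $q(x)=\sum_iv_{i,P(u)}$, the number of people who have the attribute indexed by the leaked value.

Adding two-sided geometric noise to $q(x)$ and clamping to $[0,n]$ is strongly $\epsilon$-blDP and has error $O(1/\epsilon)$ with probability $9/10$. Now suppose that $A$ is $(\eta,0)$-DP with $n\ge1/\eta$. Suppose also that, for an integer $1\le k\le n$ and every $x$, the estimate $g(P(u),A(x))$ has error less than $k/2$ with probability at least $9/10$. Then

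$$k\ \ge\ \frac{1}{3\eta}\Big(\frac1{10\eta}\Big)^d .$$

So at the same budget $\eta=\epsilon$, measuring first raises the error from $O(1/\epsilon)$ to $\Omega_d(\min\{n,\epsilon^{-(d+1)}\})$.

This argument relies on the geometry of counts. To handle every leakage function, we use a mechanism whose correct answers can be recognized. Define

$$B(\eta)=\max\Big\{1,\ \frac\eta\epsilon,\ \frac{\eta^2}{\epsilon^2\lambda}\Big\}.$$

For $\epsilon\le\eta\le\lambda$, this is roughly the number of $\epsilon$-DP computations that the composition theorems allow within a budget of $(\eta,\delta)$.

▶ **Theorem 8** (Simulations give lists). *Let $P$ be any leakage function with finite range $O$. Let $\eta>0$, $0<\beta<1/2$ and $0\le\delta\le(\beta\epsilon/64)^2$. Assume*

$$n\ge2^{11}\epsilon^{-2}\ln(4|O|/\beta),$$

*where $\epsilon^{-2}$ may be replaced by $\epsilon^{-1}$ if $\delta=0$. Then there is a strongly $\epsilon$-blDP mechanism $M$, with $\mathcal V=\{\pm1\}^O$, that has the following property. If $M$ has an $(\eta,\delta)$-simulation with error $\beta$, then $P$ has an $(\eta,\delta)$-list of length $2^{13}B(\eta)$ and error $2\beta$.*

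The mechanism splits the records into blocks and applies randomized response to each block's average in column $P(u)$. To build a list, we fill the $\mathcal V$-fields with random signs of our own and run the simulator. We then decode at *every* $o\in O$, and keep those $o$ whose decoded output correlates with column $o$. The true value is kept because the simulation is accurate. Few values are kept, because a private output cannot correlate with many columns at once.

Together the two theorems give a characterization.

▶ **Corollary 9.** *Assume the hypotheses of Theorem 8, and let $\epsilon\le\eta\le\lambda$.*

1. *If every strongly $\epsilon$-blDP mechanism has an $(\eta,\delta)$-simulation with error $\beta$, then $P$ has an $(\eta,\delta)$-list of length $2^{13}B(\eta)$ and error $2\beta$.*
2. *If $P$ has an $(\eta,\delta)$-list of length $KB(\eta)$ and error $\beta$, with $K\ge1$, then every strongly $\epsilon$-blDP mechanism has an $(18K\eta,2\delta)$-simulation with error $\beta$.*

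For deterministic $P$ and $\beta\le1/4$, the change in error is immaterial. The union of two independent lists of error $2\beta$ has error at most $4\beta^2\le\beta$, and only doubles the other parameters.

## 4 Applications

It remains to find the shortest private lists for particular leakage functions. Our lower bounds on length all come from a packing argument in the style of [10].

▶ **Lemma 10.** *Let $f$ be a deterministic function with an $(\eta,\delta)$-list of length $L$ and error $1/4$. Suppose $f$ takes at least $V$ distinct values within distance $r$ of some database, and $\delta_r\le1/4$. Then $L\ge\frac12Ve^{-r\eta}$.*

### 4.1 2020 Census: Exact Counts

For $d\ge1$, put

$$s=\max\Big\{\epsilon^{-1/(d+1)},\ (\epsilon^2\lambda)^{-1/(d+2)}\Big\}, \tag{2}$$

where the second term is zero if $\delta=0$.

▶ **Theorem 11** (The price of $d$ counts). *There are absolute constants $c_0,C_0>0$ for which the following holds. Let $\mathcal U=\{0,1\}^d$. Let $P$ take values in $\{0,\dots,n\}^d$ and equal $\sum_iu_i$ with probability at least $19/20$ on every database. Assume $0\le\delta\le c_0\epsilon^2$ and $n\ge C_0\epsilon^{-2}d\ln(n+1)$, where $\epsilon^{-2}$ may be replaced by $\epsilon^{-1}$ if $\delta=0$. Then*

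$$\Gamma_P(\epsilon,\delta)=\Theta(d/s)=\Theta\Big(d\min\big\{\epsilon^{1/(d+1)},\ (\epsilon^2\lambda)^{1/(d+2)}\big\}\Big),$$

*with absolute implied constants.*

Exact counts are one case. Another is a leakage function that outputs a uniformly random value with small probability. That function has full support, so for it both bounds hold under the original definition of blDP.

For a single count, the pure price is $\Theta(\sqrt\epsilon)$. Once $d\ge\ln(1/\epsilon)$, the price is $\Theta(d)$. That budget would suffice to publish all the counts exactly, with good probability, under ordinary DP.

The exponent depends only on how many independent invariants there are.

▶ **Corollary 12** (Additive statistics). *Fix $\phi:\mathcal U\to\mathbb Z^m$ whose differences $\phi(a)-\phi(a')$ span a space of dimension $d\ge1$, and let $P(u)=\sum_i\phi(u_i)$. If $\delta\le c_\phi\epsilon^2$ and $n\ge C_\phi\epsilon^{-2}\ln(n+1)$, then $\Gamma_P(\epsilon,\delta)=\Theta_\phi(1/s)$. All constants depend only on $\phi$.*

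For example, exact populations of a fixed number $m\ge2$ of regions have pure price $\Theta_m(\epsilon^{1/m})$. Exact row and column totals of a fixed $a\times b$ table have pure price $\Theta_{a,b}(\epsilon^{1/(a+b-1)})$.

### 4.2 Arbitrary Leakage of a Few Bits

▶ **Theorem 13** (The price of $m$ values). *Every deterministic $P$ with $m$ possible values has $\Gamma_P(\epsilon,0)=O(\ln(1+m\epsilon))$. If $m>2^{16}$ and $n\ge2^{11}\epsilon^{-1}\ln(40m)$, then the function $P(u)=\sum_iu_i\bmod m$ on $\mathcal U=\mathbb Z_m$ has $\Gamma_P(\epsilon,0)=\Omega(\ln(1+m\epsilon))$.*

In the worst case, then, each additional leaked bit doubles the order of the price, until the price reaches a constant.

## 5 Future Directions

Theorem 8 uses one binary field for each possible leaked value. It would be interesting to know the price when $\mathcal V$ is small, and to identify broad classes of tasks for which measuring first costs only a constant factor. One could also ask for a characterization when the mechanism being simulated is only approximately blDP, since Lemma 5 relies on pure privacy.

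## A Proofs for Section 3

We use two standard composition theorems [6, 7].

- *Basic composition:* privacy parameters add under adaptive composition.
- *Advanced composition:* for every $\delta'\in(0,1)$, the composition of $L$ mechanisms that are each $(\alpha,0)$-DP is $\big(\alpha\sqrt{2L\ln(1/\delta')}+L\alpha(e^\alpha-1),\ \delta'\big)$-DP.

**Proof of Lemma 5.** We include the argument of [2] for completeness. If $D_o$ is empty, let $M_o$ be constant. Otherwise write $p_x(y)=\Pr[M(x)=y\mid P(u)=o]$ for $x\in D_o$, and define for every database $x$

$$w_x(y)=\min_{x'\in D_o}e^{\epsilon\operatorname{dist}(x,x')}p_{x'}(y).$$

Strong blDP gives $w_x=p_x$ on $D_o$. By the triangle inequality, changing one record changes each $w_x(y)$, and hence $\sum_yw_x(y)$, by a factor of at most $e^\epsilon$. In particular these sums are all positive. Let $M_o(x)$ output $y$ with probability proportional to $w_x(y)$. ◀

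**Proof of Theorem 6.** Let $A(x)$ output $\Lambda(u)$ together with independent samples $M_o(x)$ for $o\in\Lambda(u)$. The decoder returns the sample labeled $o$ if there is one, and a fixed value otherwise. Given $P(u)=o$ and a list containing $o$, its output has exactly the law of $M(x)$ given $P(u)=o$. Hence the error is at most $\Pr[P(u)\notin\Lambda(u)]\le\beta$.

For each fixed list, the samples form a composition of at most $L$ mechanisms that are $(2\epsilon,0)$-DP. Apply either composition theorem, using $e^{2\epsilon}-1\le7\epsilon$, and then compose with $\Lambda$. ◀

**Proof of the bound in Example 7.** Let $r=\lfloor1/(10\eta)\rfloor$ and $T=\{0,\dots,r\}^d$. For $b\in\{0,1\}^T$, let $x^b$ be the following database. Its $u$-part is zero. Its first $k$ records hold $b$ in the columns indexed by $T$, and all other fields are zero.

Fix $o\in T$. By changing the $u$-parts of at most $r$ records of $x^b$, we obtain a database with leakage $o$ and correct answer $kb_o$. By (1),

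$$\Pr\big[\,|g(o,A(x^b))-kb_o|\ge k/2\,\big]\le e^{r\eta}/10<1/9 .$$

So each bit of $b$ can be guessed from $A(x^b)$ with error probability below $1/9$. Take $b$ uniform, and let $h$ be the binary entropy in nats. Fano's inequality and the independence of the bits give

$$I(b;A(x^b))\ge|T|\,(\ln2-h(1/9))\ge|T|/3.$$

Any two of the databases $x^b$ differ in at most $k$ records, so (1) gives $I(b;A(x^b))\le k\eta$. Finally, $|T|\ge(10\eta)^{-d}$. ◀

The proof of Theorem 8 needs a description of posterior means under approximate privacy.

▶ **Lemma 14.** *Let $b$ be uniform on $\{\pm1\}^O$ and let $\rho\ge0$. Let $W$ be a finitely valued random variable such that*

$$\Pr[W\in S\mid b=a]\le e^\rho\Pr[W\in S\mid b=a']+\zeta$$

*for all $a,a'$ and $S$. Then there are a vector $\mu(W)\in\mathbb R^O$ and a number $\tau(W)\ge0$ such that*

$$\|\mu(W)\|_2^2\le2\rho+1,\qquad\|\mathbb E[b\mid W]-\mu(W)\|_\infty\le\tau(W),\qquad\mathbb E\,\tau(W)\le\zeta .$$

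**Proof.** Let $U$ be the uniform distribution and $\pi_w$ the law of $b$ given $W=w$. Define

$$\pi'_w=\min\{\pi_w,e^\rho U\},\qquad\mu(w)=\sum_a\pi'_w(a)\,a,\qquad\tau(w)=\sum_a\big(\pi_w(a)-e^\rho U(a)\big)_+ .$$

The second claim holds because $\pi_w-\pi'_w$ is nonnegative with total mass $\tau(w)$.

Averaging the hypothesis over $a'$ gives $\Pr[W\in S\mid b=a]\le e^\rho\Pr[W\in S]+\zeta$. Choosing the best $S$ gives

$$\sum_w\big(\Pr[W=w\mid b=a]-e^\rho\Pr[W=w]\big)_+\le\zeta.$$

Averaging this over $a$ gives the third claim.

For the first claim, let $\kappa=1-\tau(w)$ be the mass of $\pi'_w$. We may assume $\kappa>0$. The distribution $\pi'_w/\kappa$ has mean $z=\mu(w)/\kappa$ and is at most $(e^\rho/\kappa)U$ pointwise. Jensen's inequality and the bound $\cosh t\le e^{t^2/2}$ give

$$e^{\|z\|_2^2}\le\mathbb E_{a\sim\pi'_w/\kappa}\,e^{\langle z,a\rangle}\le\frac{e^\rho}\kappa\,e^{\|z\|_2^2/2}.$$

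Therefore $\|\mu(w)\|_2^2\le2\kappa^2(\rho+\ln(1/\kappa))\le2\rho+1$. ◀

**Proof of Theorem 8.** Set

$$k=\min\big\{\lfloor1/\epsilon\rfloor,\ \lceil\lambda/(2\eta)\rceil\big\},\qquad\theta=k\epsilon/4,\qquad N=\lfloor n/k\rfloor .$$

When $\delta=0$, this means $k=\lfloor1/\epsilon\rfloor$. We have $\theta\le1/4$. We also have $\delta_k\le k\sqrt\delta$, because $(k-1)\eta\le\lambda/2$. Since $N\ge n/(2k)$ and $\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$, either form of the assumption on $n$ gives

$$N\theta^2\ge nk\epsilon^2/32\ge32\ln(4|O|/\beta). \tag{3}$$

*Step 1: The mechanism.* Divide the first $Nk$ records into $N$ blocks of size $k$. Let $\bar v_{j,o}\in[-1,1]$ be the average of column $o$ over block $j$. The mechanism $M$ reads $o=P(u)$ and, using fresh coins, outputs independent signs $y_1,\dots,y_N$ with $\mathbb E\,y_j=\theta\bar v_{j,o}$.

Fix $o$. Changing one record affects one block and moves its average by at most $2/k$. So it changes the probability of each output by a factor of at most

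$$1+\frac{2\theta/k}{1-\theta}\le1+\epsilon.$$

Hence $M$ is strongly $\epsilon$-blDP.

*Step 2: The list.* Let $(A,g)$ be an $(\eta,\delta)$-simulation of $M$ with error $\beta$. On input $u$, the list mechanism $\Lambda$ proceeds as follows.

1. Draw independent uniform $b_1,\dots,b_N\in\{\pm1\}^O$.
2. Form a database $x(u,b)$ by giving every record of block $j$ the $v$-part $b_j$. Leftover records get a fixed $v$-part.
3. Run $A$ once on $x(u,b)$, and compute $y^o=g(o,A(x(u,b)))\in\{\pm1\}^N$ for every $o\in O$. Call the resulting table $Y$.
4. Let $\Lambda_0=\{o:\frac1N\sum_jy^o_jb_{j,o}\ge\theta/2\}$. Output $\Lambda_0$ if $|\Lambda_0|\le2^{13}B(\eta)$, and the empty set otherwise.

For fixed $b$, neighboring inputs $u$ give neighboring databases $x(u,b)$, and the output is a post-processing of $A$. Averaging over $b$ shows that $\Lambda$ is $(\eta,\delta)$-DP. For the rest of the proof, fix $u$.

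*Step 3: The leaked value is found.* Fix $b$. For the true mechanism $M$, given $P(u)=o$, the products $y_jb_{j,o}$ are independent signs with mean $\theta$. By Hoeffding's inequality, their average is below $\theta/2$ with probability at most $e^{-N\theta^2/8}$. The simulation guarantee therefore gives

$$\Pr[P(u)\notin\Lambda_0]\le\beta+e^{-N\theta^2/8}. \tag{4}$$

*Step 4: Few values are found.* Let $W_j=(Y,b_1,\dots,b_{j-1})$ and $m_j=\mathbb E[b_j\mid W_j]$.

Changing $b_j$ changes at most $k$ records. Apply (1) with the other blocks fixed, and then average over those blocks, which are independent of $b_j$. This shows that $(b_j,W_j)$ satisfies the hypothesis of Lemma 14 with $\rho=k\eta$ and $\zeta=k\sqrt\delta$. Let $\mu_j$ and $\tau_j$ be the resulting vector and number.

For each $o$, the variables $y^o_j(b_{j,o}-m_{j,o})$, for $j=1,\dots,N$, are martingale differences for the filtration generated by $Y,b_1,\dots,b_j$. Given the past, each lies in an interval of length $2$. By the Azuma–Hoeffding inequality and a union bound, except with probability $|O|e^{-N\theta^2/32}$ we have

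$$\frac1N\sum_jy^o_j(b_{j,o}-m_{j,o})\le\frac\theta4\qquad\text{for all }o\in O. \tag{5}$$

By Markov's inequality, except with probability $8k\sqrt\delta/\theta=32\sqrt\delta/\epsilon\le\beta/2$ we have

$$\frac1N\sum_j\tau_j\le\frac\theta8 . \tag{6}$$

Suppose (5) and (6) hold, and let $o\in\Lambda_0$. Then $\frac1N\sum_j|m_{j,o}|\ge\theta/4$ by (5), and so $\frac1N\sum_j|\mu_{j,o}|\ge\theta/8$ by (6). By Cauchy–Schwarz, $\frac1N\sum_j\mu_{j,o}^2\ge\theta^2/64$. Summing over $o\in\Lambda_0$ and using $\|\mu_j\|_2^2\le2k\eta+1$ gives

$$|\Lambda_0|\le\frac{64(2k\eta+1)}{\theta^2}=2^{10}\,\frac{2k\eta+1}{(k\epsilon)^2}.$$

We bound the last fraction according to which term defines $k$.

- If $k=\lfloor1/\epsilon\rfloor$, then $k\epsilon\ge1/2$, and the fraction is at most $4\eta/\epsilon+4\le8B(\eta)$.
- Otherwise $k\eta\ge\lambda/2\ge1$, and the fraction is at most $3\eta/(k\epsilon^2)\le6\eta^2/(\epsilon^2\lambda)\le6B(\eta)$.

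In both cases $|\Lambda_0|\le2^{13}B(\eta)$, so $\Lambda$ outputs $\Lambda_0$.

*Step 5: The error.* Adding the failure probabilities of (4), (5) and (6), and using (3),

$$\Pr[P(u)\notin\Lambda(u)]\le\beta+2|O|e^{-N\theta^2/32}+\beta/2\le2\beta.\qquad◀$$

**Proof of Corollary 9.** Part 1 is Theorem 8. For part 2, apply Theorem 6 with $L\le KB(\eta)$. If $B(\eta)=\eta/\epsilon$, its first bound is at most $(1+2K)\eta$. Otherwise $\delta>0$ and $B(\eta)=\eta^2/(\epsilon^2\lambda)$. Its second bound, with $\delta'=\delta$, is then at most

$$\eta+2\sqrt{2K}\,\eta+14K\eta^2/\lambda\le18K\eta.\qquad◀$$

## B Proofs for Section 4

**Proof of Lemma 10.** Let $u_0$ be the given database, and let $o=f(u)$ for some $u$ within distance $r$ of $u_0$. By (1),

$$\tfrac34\le\Pr[o\in\Lambda(u)]\le e^{r\eta}\Pr[o\in\Lambda(u_0)]+\tfrac14.$$

Summing over $V$ distinct such values gives $L\ge\mathbb E|\Lambda(u_0)|\ge\frac12Ve^{-r\eta}$. ◀

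In the next two proofs, $\delta$ is small enough that $\lambda\ge1$. From (2) we then have

$$1\le s\le1/\epsilon,\qquad1/\epsilon\le s^{d+1},\qquad1/(\epsilon^2\lambda)\le s^{d+2}. \tag{7}$$

**Proof of Theorem 11.** Write $f(u)=\sum_iu_i$.

*Upper bound.* Let $\eta=80d/s$. Draw $Z\in\mathbb R^d$ with density proportional to $e^{-\eta\|Z\|_\infty}$, and list the points of $O$ within $\ell_\infty$ distance $s/4$ of $f(u)+Z$. This is $(\eta,0)$-DP, because one record moves $f$ by at most $1$ in $\ell_\infty$.

The norm $\|Z\|_\infty$ has a Gamma distribution with mean $d/\eta=s/80$. By Markov's inequality the list misses $f(u)$ with probability at most $1/20$, so it misses $P(u)$ with probability at most $1/10$. An interval of length $s/2$ contains at most $\lfloor s/2\rfloor+1\le s$ integers, so the length is at most $s^d$.

Now apply Theorem 6. If $s^{d+1}=1/\epsilon$, its first bound adds at most $2\epsilon s^d=2/s$ to $\eta$. Otherwise $s^{d+2}=1/(\epsilon^2\lambda)$, and its second bound, with $\delta'=\delta$, adds at most

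$$\frac{2\sqrt2}s+\frac{14}{\lambda s^2}\le\frac{17}s.$$

Hence $\Gamma_P(\epsilon,\delta)\le(80d+17)/s$.

*Lower bound.* Let $K=2^{16}$, $c=1/(4K^2)$ and $\eta=cd/s$. Suppose $\Gamma_P(\epsilon,\delta)<\eta$. For small $c_0$ and large $C_0$, Theorem 8 applies with $\beta=1/10$. It gives an $(\eta,\delta)$-list for $P$ of error $1/5$ and length $L=2^{13}B(\eta)$. This is also a list for $f$, with error at most $1/4$.

For $r\le n$, the function $f$ takes all $(r+1)^d$ values in $\{0,\dots,r\}^d$ within distance $r$ of the zero database. We distinguish two cases.

*Case 1: $d\le K\lambda$.* This includes $\delta=0$. Take $r=\lfloor Ks\rfloor$, which is at most $n$ by (7) when $C_0$ is large. Then $r\eta\le cKd\le\min\{d,\lambda/4\}$. Hence, for small $c_0$,

$$\delta_r\le Ks\,\delta^{3/4}\le Kc_0^{3/4}\le1/4.$$

Lemma 10 gives

$$L\ge\tfrac12(K/e)^ds^d>2^{13}d^2s^d.$$

But (7) gives $B(\eta)\le d^2s^d$, a contradiction.

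*Case 2: $d>K\lambda$.* Then $d>K$ and $\epsilon^{-2}\le1/\delta\le e^{d/K}$. Therefore

$$L\le2^{13}d^2\epsilon^{-2}\le2^{13}d^2e^{d/K}.$$

Lemma 10 with $r=1$ gives $L\ge2^{d-1}e^{-cd}$. These bounds are incompatible for $d>2^{16}$.

Thus $\Gamma_P(\epsilon,\delta)\ge cd/s$. ◀

**Proof of Corollary 12.** Choose $d$ coordinates such that projection onto them is injective on the span of the differences. Since $n$ is fixed, these coordinates determine $P(u)$. Let $\Delta$ bound the change that one record can cause in any of them. Then $|O|\le(\Delta n+1)^d$.

For the upper bound, apply the construction from Theorem 11 to these coordinates, with the same noise. The list is now $(80d\Delta/s,0)$-DP, and its length and error bounds are unchanged.

For the lower bound, choose $a_0,\dots,a_d\in\mathcal U$ such that the vectors $\phi(a_l)-\phi(a_0)$, $1\le l\le d$, are linearly independent. Let $K=2^{16}$, $r=\lfloor Ks\rfloor$ and $\eta=1/(dKs)$. For large $C_\phi$ we have $dr\le n$. Starting from the database whose entries all equal $a_0$, change up to $r$ entries to each $a_l$. This produces $(r+1)^d$ distinct values of $P$ within distance $dr$.

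We have $dr\eta\le1$, and $\delta_{dr}\le e\,dK\delta/\epsilon\le1/4$ for small $c_\phi$. By Lemma 10, every $(\eta,\delta)$-list of error $1/5$ has length at least $(Ks)^d/(2e)>2^{13}s^d$. By (7), $B(\eta)\le s^d$. Theorem 8 with $\beta=1/10$ therefore gives $\Gamma_P(\epsilon,\delta)\ge\eta$. ◀

**Proof of Theorem 13.** *Upper bound.* If $m\epsilon<9$, use the constant list $O$. Theorem 6 gives $\Gamma_P(\epsilon,0)\le2m\epsilon=O(\ln(1+m\epsilon))$.

Otherwise let $L=\lceil9/\epsilon\rceil\le m$. As in [18], sample an $L$-subset of $O$, giving weight $m\epsilon$ to subsets that contain $P(u)$ and weight $1$ to the others. The total weight does not depend on $u$, so this is $(\ln(m\epsilon),0)$-DP. The list contains $P(u)$ with probability

$$\frac{m\epsilon L}{m\epsilon L+m-L}\ge\frac9{10}.$$

Theorem 6 gives $\Gamma_P(\epsilon,0)\le\ln(m\epsilon)+20$, which is again $O(\ln(1+m\epsilon))$.

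*Lower bound.* Let $\eta>\Gamma_P(\epsilon,0)$. The sum modulo $m$ takes all $m$ values within distance $1$ of any database. Theorem 8 and Lemma 10 together give

$$m\le2^{14}e^\eta\max\{1,\eta/\epsilon\}.$$

Since $m>2^{16}$ and $\epsilon\le1$, this forces $\eta>\epsilon$. Then

$$1+m\epsilon\le1+2^{14}\eta e^\eta\le e^{(2^{14}+1)\eta},$$

so $\eta\ge\ln(1+m\epsilon)/(2^{14}+1)$. ◀
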